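\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\PFR}{PFR}
\newcommand{\I}{\mathcal{I}}

\title{Candidate Monotonicity and Proportionality\\ via Random Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peters (2024) showed that, for complete strict rankings and the Hare quota, Phragm\'en's fractional rule is candidate monotone, satisfies proportionality for solid coalitions ex-ante, and is implemented by a lottery satisfying it ex-post. We give a short, self-contained proof of this theorem. In place of dependent rounding, our lottery deletes one random candidate at a time and reruns the rule.
\end{abstract}

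\section{Proportionality and Elimination}

When a committee is elected from ranked ballots, a large group of voters with a common set of favorites should receive its share of the seats. This is the content of \emph{proportionality for solid coalitions (PSC)} \citep{Dummett}. The best-known rule with this property, the \emph{Single Transferable Vote (STV)}, violates \emph{candidate monotonicity}: a candidate can lose a seat by being ranked higher. The search for rules that are proportional like STV but more monotone is a long-standing one \citep{Woodall}.

\citet[Theorem~5]{Peters} showed that the two requirements are compatible for lotteries. His \emph{Phragm\'en's fractional rule (PFR)} assigns selection probabilities to the candidates in a monotone and proportional way, and these probabilities can be realized by a lottery over PSC committees. The last claim is the hard one. To prove it, Peters records how much each voter contributed to each candidate, bundles these contributions rank by rank into the vertices of a weighted bipartite graph, and applies the dependent rounding theorem of \citet{Gandhi}. An analysis of the remaining budgets then shows that each solid coalition is served by enough bundles. For monotonicity, he refers to a proof by \citet[Theorem~14.3]{Janson}.

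\subsubsection*{Our Contribution}
We reprove all three parts of the theorem in its original setting of complete strict rankings and the Hare quota. Our proof rests on one lemma: demoting or deleting a candidate whose probability is below one hurts no other candidate. Demotion gives monotonicity. Deletion shows that, if there are more candidates than seats, the outcome of PFR is an average of its own outcomes with one such candidate removed. The lottery then follows by induction. We need no auxiliary graph, no voter budgets, and no rounding theorem. The only general fact we use is that a finite Markov chain has a stationary distribution.

\subsubsection*{Related Work}
The rule and the theorem are due to \citet{Peters}, whose proof is the only earlier one we know of. We keep his short argument for the ex-ante guarantee. Comparing two runs of the process at every point in time is the idea behind the monotonicity proof of \citet{Janson}, and our Lemma~\ref{lem:compare} is a comparison of this kind. The process itself is that of the probabilistic serial rule \citep{BM}.

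That a candidate without a full quota can be eliminated safely is the classical reason why STV satisfies PSC; see \citet{Tideman}. The reverse sequential rules of \citet{ALPPR}, studied further by \citet{AGL}, also obtain PSC by removing candidates one by one, and one of them is based on Phragm\'en's Ordered Rule. These rules are deterministic. What we add is a random choice of the eliminated candidate that preserves all selection probabilities. Using a stationary distribution to make transfers cancel is a familiar device, which appears for instance in the existence proof for correlated equilibria of \citet{HS}.

Finally, for lotteries with ex-ante and ex-post guarantees under approval or additive preferences, see \citet{ALSVW} and \citet{ABS}.

\section{Preliminaries}

\subsubsection*{Notation}
An \emph{instance} $\I$ consists of a set $N$ of $n\ge 1$ voters, a set $C$ of $m$ candidates, a complete strict ranking $\succ_i$ of $C$ for each voter $i$, and a committee size $k\in\{1,\dots,m\}$. If $m>k$ and $d\in C$, then $\I-d$ is the instance obtained by deleting $d$ from $C$ and from all rankings, with $N$ and $k$ unchanged.

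A \emph{committee} is a set of $k$ candidates. A \emph{fractional committee} is a vector $p\in[0,1]^C$ with $p(C)=k$, where $p(S)=\sum_{c\in S}p_c$. A lottery over committees \emph{implements} $p$ if it selects each candidate $c$ with probability $p_c$.

Recall that every finite square matrix $Q$ with non-negative entries and row sums one has a \emph{stationary distribution}, that is, a probability vector $\pi$ with $\pi Q=\pi$.\footnote{For any probability vector $\mu$, the probability vectors $\mu_r=\frac1r(\mu+\mu Q+\dots+\mu Q^{r-1})$ satisfy $\mu_rQ-\mu_r=\frac1r(\mu Q^r-\mu)\to0$. Let $\pi$ be the limit of a convergent subsequence.}

\subsubsection*{Proportionality}
A group $N'\subseteq N$ is a \emph{solid coalition} over $S\subseteq C$ if each of its members ranks all of $S$ above all of $C\setminus S$.

\begin{definition}[PSC \citep{Dummett}]
A committee $W$ satisfies \emph{PSC} if $|W\cap S|\ge\min(|S|,\ell)$ whenever $\ell\in\{1,\dots,k\}$ and there is a solid coalition over $S$ with at least $\ell\frac nk$ members.
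\end{definition}

\begin{definition}[Ex-ante PSC \citep{Peters}]
A fractional committee $p$ satisfies \emph{ex-ante PSC} if $p(S)\ge\min(|S|,\ell)$ whenever $\ell\le k$ is a real number and there is a solid coalition over $S$ with at least $\ell\frac nk$ members.
\end{definition}

As in Peters's theorem, both definitions use the Hare quota $\frac nk$.\footnote{Peters remarks that his results extend to the Droop quota, under which more than $\ell\frac{n}{k+1}$ voters suffice. We make no such claim, since the rule would have to be changed. With $k=1$, two voters ranking $a\succ b$, and one ranking $b\succ a$, the Droop quota forces $a$, whereas PFR gives $b$ probability $\frac13$.}

\subsubsection*{Monotonicity}
For rules returning fractional committees, monotonicity concerns the probability of the promoted candidate.

\begin{definition}[Candidate Monotonicity]
A rule $f$ mapping instances to fractional committees is \emph{candidate monotone} if $f(\I')_c\ge f(\I)_c$ whenever $\I'$ arises from $\I$ by moving $c$ up one position in one ranking.
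\end{definition}

\section{Weakening a Candidate}

\subsubsection*{Phragm\'en's Fractional Rule}
Think of each candidate as one unit of food, and call a candidate \emph{finished} once this unit is gone. During the time interval $[0,k]$, every voter eats her favorite unfinished candidate at speed $\frac1n$. Let $x_c(t)$ be the amount of $c$ eaten by time $t$. These amounts sum to $t$, so an unfinished candidate is available at every time $t<k$. The outcome $\PFR(\I)$ is the fractional committee $(x_c(k))_{c\in C}$.

Note that if some candidate $d$ is never finished, then $m>k$, and so $\I-d$ is defined.

\begin{lemma}\label{lem:compare}
Let $p=\PFR(\I)$ and let $d$ be a candidate with $p_d<1$. Let $\I'$ arise from $\I$ by deleting $d$, or by moving $d$ down one position in one ranking. Then $\PFR(\I')_c\ge p_c$ for all $c\ne d$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be the amounts eaten in $\I$ and $\I'$. We show that $x'_c(t)\ge x_c(t)$ for all $c\neq d$ and all $t$. Cut $[0,k]$ at the finitely many times at which a candidate becomes finished in either run, so that no voter switches within an interval. The inequalities hold at time $0$. Assume that they hold at the start $s$ of an interval, and fix $c\ne d$.

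If $c$ is finished at time $s$ in $\I'$, then $x'_c=1$ throughout the interval. Otherwise, consider a voter who eats $c$ during this interval in $\I$. The candidates she ranks above $c$ are finished at time $s$ in $\I$, so $d$ is not among them. Hence, she ranks the same candidates above $c$ in $\I'$, and by assumption they are finished at time $s$ there as well. She therefore also eats $c$ in $\I'$, and so $x'_c$ grows at least as fast as $x_c$. In both cases, $x'_c\ge x_c$ on the whole interval.
\end{proof}

\section{A Lottery by Random Elimination}

To obtain a committee, we delete a random candidate whose probability is below one, rerun PFR, and repeat until $k$ candidates remain. Each deletion should leave the outcome of PFR unchanged in expectation.

\begin{example}
Take the instance from Example~1 of \citet{Peters}, in which $k=2$ and the four rankings are
\begin{itemize}
\item $c_1\succ c_2\succ c_3\succ c_4$
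\item $c_2\succ c_1\succ c_3\succ c_4$
\item $c_3\succ c_4\succ c_1\succ c_2$
\item $c_4\succ c_2\succ c_1\succ c_3$.
\end{itemize}
PFR returns $p=(\frac12,\frac12,\frac12,\frac12)$. After deleting $c_1$, $c_2$, $c_3$, or $c_4$, it returns
\[
(0,1,\tfrac12,\tfrac12),\qquad(1,0,\tfrac12,\tfrac12),\qquad(\tfrac12,\tfrac12,0,1),\qquad(\tfrac12,1,\tfrac12,0),
\]
respectively. A uniformly random deletion would raise the probability of $c_2$ to $\frac58$. However, $p$ is the average of the first two vectors, so we may toss a fair coin to delete $c_1$ or $c_2$. In the next round, a second fair coin deletes $c_3$ or $c_4$. This lottery implements $p$, and it always elects one of $c_1$ and $c_2$, as PSC demands for the first two voters.
\end{example}

In general, Lemma~\ref{lem:compare} says that a deleted candidate hands its probability over to the others. We read these transfers as a Markov chain, whose stationary distribution makes them cancel.

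\begin{theorem}[\citealp{Peters}]\label{thm:main}
PFR is candidate monotone. For every instance $\I$, the fractional committee $\PFR(\I)$ satisfies ex-ante PSC and is implemented by a lottery over committees satisfying PSC.
\end{theorem}

\begin{proof}
Let $p=\PFR(\I)$.

\medskip\noindent\textbf{Monotonicity.}
Let $p'$ be the outcome after one voter moves $c$ up one position. If $p'_c=1$, then $p'_c\ge p_c$. Otherwise, we apply Lemma~\ref{lem:compare} to moving $c$ back down and get $p_e\ge p'_e$ for all $e\ne c$. Both vectors sum to $k$, so again $p'_c\ge p_c$.

\medskip\noindent\textbf{Ex-ante PSC.}
Let $N'$ be a solid coalition over $S$ with $|N'|\ge\ell\frac nk$. If all of $S$ gets finished, then $p(S)=|S|$. Otherwise, the voters in $N'$ never eat outside of $S$, and so $p(S)\ge|N'|\frac kn\ge\ell$.

\medskip\noindent\textbf{The lottery.}
We use induction on $m$. If $m=k$, then $p$ is the all-ones vector and the only committee, $C$, satisfies PSC. If $m>k$, then $D=\{d\in C: p_d<1\}$ is non-empty. For $d\in D$, let $p^{-d}=\PFR(\I-d)$, extended by $p^{-d}_d=0$. We show that
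\begin{itemize}
\item[(i)] $p=\sum_{d\in D}\pi_d\,p^{-d}$ for some probability vector $\pi$ on $D$, and
\item[(ii)] for $d\in D$, every committee satisfying PSC in $\I-d$ satisfies PSC in $\I$.
\end{itemize}
Given this, we draw $d$ according to $\pi$ and then draw a committee from the lottery for $\I-d$ provided by induction. The result implements $p$ by (i) and always satisfies PSC by (ii).

For (i), Lemma~\ref{lem:compare} gives $p^{-d}_c=p_c=1$ for all $c\notin D$, so only the coordinates in $D$ matter. For $d,c\in D$ define
\[
Q_{dc}=p^{-d}_c-p_c+\mathbf 1[c=d].
\]
Off the diagonal, $Q$ is non-negative by Lemma~\ref{lem:compare}, and $Q_{dd}=1-p_d>0$. The vectors $p^{-d}$ and $p$ agree outside of $D$ and both sum to $k$, so each row of $Q$ sums to one. Let $\pi$ be a stationary distribution of $Q$. Then, for every $c\in D$,
\[
\pi_c=\sum_{d\in D}\pi_dQ_{dc}=\Big(\sum_{d\in D}\pi_d\,p^{-d}_c\Big)-p_c+\pi_c,
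\]
which is (i).

For (ii), let $W$ satisfy PSC in $\I-d$, let $\ell\in\{1,\dots,k\}$, and consider a solid coalition over $S$ in $\I$ with at least $\ell\frac nk$ members. It is solid over $S\setminus\{d\}$ in $\I-d$, and so
\[
|W\cap S|\ge\min(|S\setminus\{d\}|,\ell).
\]
If $d\notin S$, this is the required bound. If $d\in S$, then ex-ante PSC and $p_d<1$ give $\min(|S|,\ell)\le p(S)<|S|$. As $\ell$ is an integer, it follows that $\ell\le|S\setminus\{d\}|$, and thus $|W\cap S|\ge\ell$.
\end{proof}

The proof is constructive. Drawing a committee takes $m-k$ rounds, each consisting of at most $m+1$ runs of PFR and the computation of one stationary distribution. The procedure never has to identify a solid coalition.

\section{Conclusion}

We derived both the monotonicity of PFR and its decomposition into PSC committees from a single comparison of two runs of the eating process. The decomposition used only two properties of the rule: it satisfies ex-ante PSC, and deleting a candidate with probability below one lowers no other probability. Hence, every fractional rule with these two properties is implemented by a lottery over PSC committees.

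It would be interesting to know whether random elimination also works for rankings with ties, where one would need a version of the eating process for which Lemma~\ref{lem:compare} remains true. Our argument does not address whether a resolute rule can satisfy both PSC and candidate monotonicity.

\end{document}
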